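\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{\bf Low-Rank Multiclass Classification in Polynomial Time\\ with Nearly Optimal Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multinomial logistic regression with $L$ classes, $d$ Gaussian features and a coefficient matrix of rank $r$. Consistent classification requires at least of the order of $r(L+d)$ observations. We construct a polynomial-time classifier that is consistent at this sample size, up to logarithms and an arbitrarily small power of $L$. The guarantee holds for all coefficient matrices of rank $r$, including noiseless linear classifiers, with no condition on margins, class probabilities or singular values. We also show that the usual penalized likelihood classifiers do not have this property. In a rank-one example with $d=L$, every symmetric convex penalty, including the nuclear norm and Slope penalties with any tuning parameters, fails up to sample sizes of order $Ld/\ln L$. The main tool is a family of pairwise goodness-of-fit tests whose number of parameters is only linear in $L$.
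\end{abstract}

\section{Introduction}
In many classification problems both the number of features $d$ and the number of classes $L$ are large. A linear classifier then has about $Ld$ parameters, often far more than the sample size $n$. A standard remedy is to assume that the classes depend on a few latent variables, so that the $d\times L$ coefficient matrix $B$ has a small rank $r$. This leaves about $r(L+d)$ parameters. The question is whether a computationally feasible classifier can work with so few observations.

The natural candidate is the maximum likelihood estimator with a nuclear norm penalty \citep{powers2018}. Following \citet{abramovich2021}, \citet{levy2022} studied convex penalties for several types of multiclass sparsity, and in the low-rank case obtained upper and lower bounds of order $\sqrt{r(L+d)/n}$ on the misclassification excess risk. Their upper bound assumes bounded logits. Its constant depends on the modulus of strong convexity of the negative log-likelihood, which is at most $1/(L-1)$ and may be exponentially small in the range of the logits.

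For many classes this is a substantial restriction. If the logits are bounded by $R$, all class probabilities are at most $e^{2R}/L$, and so is the excess risk of every classifier. Accurate prediction is possible only when the logits grow with $L$. The differences between the columns of $B$ may then lie on many different scales, and a likelihood fit is dominated by the largest of them.

Learning theory has treated multiclass linear classifiers with unrestricted coefficients under Gaussian or log-concave designs, mainly from the viewpoint of robustness \citep{dikz2025,dim2026,dkm2026}. In particular, \citet{dim2026} showed that the multiclass perceptron may need superpolynomially many observations even with clean labels, and replaced it by a pairwise classifier. These works allow a polynomial or larger dependence on $L$. As far as we know, no polynomial-time classifier has been shown to be uniformly consistent over low-rank models at a sample size close to $r(L+d)$.

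In this paper we construct such a classifier for Gaussian design. For any fixed $\rho>0$ it attains excess risk $\eps$ from
$$
n=r(L+d)\,L^{\rho}\left(\ln(dL)/\eps\right)^{C(\rho)}
$$
observations, uniformly over all models of rank $r$. We further show that the restriction in the theory of convex penalties is not an artifact of the proofs. For $d=L$ and $r=1$, symmetric convex penalties fail with almost $L^2$ observations, whereas our classifier needs about $L^{1+\rho}$.

The procedure has two stages. The first reduces the dimension by an iterated inverse regression. The reduced model is only approximately logistic, so the second stage does not maximize a likelihood. It corrects the current class probabilities by tests that compare pairs of classes. Treating all pairs separately would cost a factor $L^2$. Our main technical result is that a family of tests with a number of parameters linear in $L$, which can be searched by semidefinite programming, detects errors on all scales.

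Section \ref{sec:model} introduces the model. Section \ref{sec:main} states the main results and describes the classifier. Section \ref{sec:example} gives the example in which convex penalties fail, and Section \ref{sec:conclusion} discusses the limitations. Proofs are collected in the Appendix.

\section{Low-rank multinomial logistic regression}\label{sec:model}
Let $d,L\ge2$, $X\sim N(0,V)$ in $\R^d$, and
\begin{equation}\label{eq:model}
P(Y=l\mid X=x)=p_l(x)=\frac{e^{\theta_l(x)}}{\sum_{k=1}^Le^{\theta_k(x)}},\qquad \theta_l(x)=b_l+\beta_l^Tx,\qquad l=1,\ldots,L.
\end{equation}
Let $B$ be the matrix with columns $\beta_1,\ldots,\beta_L$. We assume that $V$ is known and nonsingular. A linear change of the features preserves the rank of $B$, so we take $V=I$ and write $\gamma$ for the standard Gaussian measure in any dimension.

For functions $p,q$ with values in the probability simplex, put $\|p-q\|_1=\E\sum_l|p_l(X)-q_l(X)|$. Let $\mathcal P(r)$ be the closure in this distance of the set of models (\ref{eq:model}) with $rank(B)\le r$. No other restriction is placed on $B$ or on the intercepts. In particular, $\mathcal P(r)$ contains the noiseless models $Y=\arg\max_l\theta_l(X)$.

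Given $n$ independent observations $(X_i,Y_i)$, the misclassification excess risk of a classifier $\wh\eta$ is $\mathcal E(\wh\eta)=P(\wh\eta(X)\ne Y)-P(\eta^*(X)\ne Y)$, where $\eta^*$ is the Bayes classifier and $(X,Y)$ is a new observation. For a plug-in classifier $\wh\eta=\arg\max_l\wh p_l$ we have $\mathcal E(\wh\eta)\le\E\|\wh p-p\|_1$.

We write $\pi_l=P(Y=l)$, $\mu_l$ for the law of $X$ given $Y=l$, and $\|a\|_l$ for the norm of a function $a$ in $L_2(\mu_l)$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$.

\section{Main results}\label{sec:main}

\subsection{Sample size for consistent classification}
The lower bound of \citet{levy2022} is for the least favorable design. A routine argument gives the same threshold for Gaussian design.

\begin{proposition}\label{prop:lower}
There is $c>0$ such that if $2\le r\le\min(d,L/2)$ and $n\le c\,r(L+d)$, then $\inf_{\wh\eta}\sup_{p\in\mathcal P(r)}\mathcal E(\wh\eta)\ge1/4$.
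\end{proposition}

The main theorem shows that this threshold is nearly attained in polynomial time.

\begin{theorem}\label{th:main}
For every $\rho>0$ there exist a constant $C(\rho)$ and a randomized algorithm with the following property. Given $r\ge1$, $0<\eps\le1/2$ and
\begin{equation}\label{eq:n}
n\ge r(L+d)\,L^{\rho}\left(\frac{\ln(dL)}{\eps}\right)^{C(\rho)}
\end{equation}
observations, it returns class probabilities $\wh p$ whose plug-in classifier satisfies
$$
\sup_{p\in\mathcal P(r)}\mathcal E(\wh\eta)\le\sup_{p\in\mathcal P(r)}\E\|\wh p-p\|_1\le\eps .
$$
Constructing $\wh p$ and evaluating it at a point take a number of arithmetic operations polynomial in $n$, $d$ and $L$.
\end{theorem}

We now describe the algorithm. Every estimation step uses a fresh batch of observations.

\subsection{Dimension reduction}\label{sec:reduction}
For a subspace $T\subseteq\R^d$ of dimension $m$ write $X=(t,u)$, where $t$ and $u$ are orthonormal coordinates in $T$ and $T^\perp$. Given a threshold $\kappa$, call class $l$ \emph{heavy} if its empirical frequency satisfies $\wh\pi_l\ge\kappa/L$, and \emph{light} otherwise. For a heavy class let $\wh m_l$ and $\wh\Sigma_l$ be the sample mean and covariance of $t$ within the class, and put
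$$
z_l(t)=\big(1,\ \wh\Sigma_l^{-1/2}(t-\wh m_l)\big)\in\R^{m+1}.
$$

Fix a small $\lambda>0$ and take $\kappa=\lambda^2$. Start from $T=\{0\}$ and repeat the following steps $\lceil9\lambda^{-2}\ln L\rceil$ times.
\begin{enumerate}
\item For each heavy class let $A_l$ be the matrix with rows $\sigma^{-1/2}v^T$, where $(\sigma,v)$ runs over the eigenvalues $\sigma<1/4$ of $\wh\Sigma_l$ and their unit eigenvectors.
\item Let $\Psi(t,Y)$ be the vector with one block for each heavy class $l$, equal to
$$
I\{Y=l\}\,\wh\pi_l^{-1/2}\big(1,\ A_l(t-\wh m_l)\big).
$$
Estimate $M=\E\,u\Psi^T$ by its sample version $\wh M$.
\item Add to $T$ the $r$ leading left singular vectors of $\wh M$.
\end{enumerate}

The first round is sliced inverse regression \citep{li1991}. Later rounds also regress, within each class, on the directions in which that class is narrow. Related iterative schemes appear in \citet{jiang2014} and \citet{dikz2025}. The point here is that logarithmically many regressors per class suffice, without any condition on the eigenvalues. Denote conditional mutual information by $\mathcal I(\cdot\,;\cdot\mid\cdot)$.

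\begin{proposition}\label{prop:reduction}
There are absolute constants $c,C>0$ such that the following holds for any model (\ref{eq:model}) with $rank(B)\le r$ and any $\lambda\le c(\ln dL)^{-8}$. Using $r(L+d)\lambda^{-C}$ observations, the procedure returns a subspace of dimension at most $Cr\lambda^{-2}\ln L$ for which, with probability at least $1-\lambda$,
\begin{equation}\label{eq:info}
\mathcal I(Y;X\mid t)\le C\lambda^{1/12}\ln^4(L/\lambda).
\end{equation}
\end{proposition}

\subsection{Pairwise goodness-of-fit tests}\label{sec:tests}
Consider a model (\ref{eq:model}) of any dimension and rank, and candidate class probabilities $q_l(x)\ge e^{-H}$. Given $X$, draw a label $\wh Y$ from $q(X)$ independently of $Y$. A \emph{test} is an antisymmetric matrix function $g_{lk}(x)=-g_{kl}(x)$, and its \emph{advantage} is $\E g_{Y\wh Y}(X)$. If $q=p$, every test has advantage zero.

For fixed weight functions $0\le w_l(x)\le1$ we use the tests
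\begin{equation}\label{eq:test}
g_{lk}(x)=w_l(x)w_k(x)\big(\chi_ka_l(x)-\chi_la_k(x)\big),\qquad a_l(x)=a_l^0(x)+a_l^1\,\frac{\ln q_l(x)}{H},
\end{equation}
where $\chi_l$ and $a_l^1$ are real numbers and $a_l^0$ is an affine function. Let $U(\chi,a)$ be the advantage of this test, and define
$$
|a|_\pi^2=\sum_l\pi_l\big(\|a_l^0\|_l^2+(a_l^1)^2\big),\qquad
\|U\|=\max\big\{U(\chi,a):\ \chi\in[-1,1]^L,\ |a|_\pi\le1\big\}.
$$
The choice $w_l=\chi_l=1$, $a_l^1=0$ gives the usual likelihood equations. The $L$ additional numbers $\chi_l$ allow a test to isolate groups of classes whose coefficients differ on a common scale.

\begin{theorem}\label{th:tests}
Let $K,H\ge2$ and $0<\eps\le1/2$. Assume that
\begin{align}
&\E\,q_lw_la^2\le K\pi_l\|a\|_l^2\quad\text{for all $l$ and all affine functions $a$},\label{eq:dom}\\
&\textstyle\sum_l\E\,(p_l+q_l)(1-w_l)\le\eps/8.\label{eq:loss}
\end{align}
If $\|p-q\|_1\ge\eps$, then for every integer $J\ge1$,
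$$
\|U\|\ge L^{-1/(2J)}\left(KH\ln L/\eps\right)^{-C_J},
$$
where $C_J$ depends only on $J$.
\end{theorem}

The bound depends neither on the dimension nor on the coefficients of the model.

\subsection{The classifier}\label{sec:classifier}
The second stage uses only the reduced features $t\in\R^m$. Put
$$
\omega=\ln(dL)/\eps,\qquad K=800/\eps,\qquad H=\omega^2,\qquad\tau=\Delta^3,\qquad\lambda=\Delta^{100},
$$
where $\Delta$ is specified in (\ref{eq:Delta}). Compute $\wh\pi_l$ and $z_l$ for the final subspace with $\kappa=1/K$. Start from $q_l=1/L$ and repeat the following steps.

\begin{enumerate}
\item \emph{Weights.} Put $w_l=I\{|z_l|^2\le K(m+1)\}$ for heavy classes and $w_l=0$ for light ones. For each heavy class estimate $\E\,q_lw_lz_lz_l^T$ to within $K\wh\pi_l$ in spectral norm by simulating $t\sim\gamma$. If the estimate has an eigenvalue above $2K\wh\pi_l$, with unit eigenvector $v$, multiply $w_l$ by $1-(v^Tz_l)^2/(K(m+1))$ and estimate again. Continue until there is no such eigenvalue.

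\item \emph{Tests.} The first candidate test is $g_{lk}=w_l-w_k$. For the second, write the functions in (\ref{eq:test}) as $a_l(t)=\mathbf a_l^T(z_l(t),\ln q_l(t)/H)$. Maximize the sample version of $U(\chi,a)$ to within a factor $2$ over
\begin{equation}\label{eq:family}
\chi\in[-1,1]^L,\qquad\textstyle\sum_l\wh\pi_l|\mathbf a_l|^2\le1 .
\end{equation}
Divide the resulting test by $C_*K/\Delta$, for a large absolute constant $C_*$, and truncate it to $[-1,1]$.

\item \emph{Update.} Estimate the advantages of both candidates to within $\tau$. If both estimates are below $4\tau$, stop and return $\wh p=q$. Otherwise take the candidate $g$ with the larger estimate and set
\begin{equation}\label{eq:update}
q_l\ \leftarrow\ \Big(1-\frac{\tau^2}2\Big)\,q_l\Big(1+\tau\sum_kq_kg_{lk}\Big)+\frac{\tau^2}{2L}.
\end{equation}
\end{enumerate}

By antisymmetry of $g$, the new values again sum to one. Step 1 is a version of the spectral filter from robust estimation \citep{dkklms2016}. Step 3 follows the usual pattern of boosting and multicalibration \citep{freund1997,hebert2018}. In Step 2, maximizing over $a$ leaves the square root of a positive semidefinite quadratic form in $\chi$, which is handled by the method of \citet{nesterov1998}.

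\section{Example}\label{sec:example}
Let $d=L$ be even. Split the real line at points $s_1<\dots<s_{L-1}$ into intervals whose Gaussian probabilities alternate between $1/(2L)$ and $3/(2L)$. Let $Y$ be the index of the interval containing the first feature. This is the noiseless model with $\theta_l(x)=lx_1-\sum_{j<l}s_j$. It has rank one and a single significant feature.

Consider penalized maximum likelihood estimators with unpenalized intercepts,
\begin{equation}\label{eq:pmle}
(\wh b,\wh B)\in\arg\min_{b,B}\Big\{-\sum_{i=1}^n\ln p_{Y_i}(X_i)+Pen(B)\Big\},
\end{equation}
with or without the constraint $B\mathbf 1=0$. Call a penalty \emph{symmetric} if it is invariant under permutations and sign changes of the rows and of the columns of $B$. The nuclear norm, ridge, Lasso, group Slope and sparse group Slope penalties are all symmetric.

\begin{theorem}\label{th:convex}
There are $c,C>0$ such that, for $CL\ln L\le n\le cL^2/\ln L$, the following holds in this example with probability tending to one as $L\to\infty$. For every finite symmetric convex penalty, the plug-in classifier of every solution of (\ref{eq:pmle}) has misclassification error at least $1/200$.
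\end{theorem}

The Bayes error here is zero. The statement is simultaneous over penalties, so it covers tuning by cross-validation. In contrast, the classifier of Theorem \ref{th:main} is consistent in this example as soon as $n\ge L^{1+\rho}$ for some fixed $\rho>0$.

\section{Concluding remarks}\label{sec:conclusion}
Under Gaussian design, low rank can be exploited in polynomial time at nearly the smallest possible sample size, for any number of classes and any signal strength. Symmetric convex penalization of the likelihood does not achieve this.

Theorem \ref{th:main} is nearly optimal in $r$, $L$ and $d$, but not in $\eps$. Our proof gives $C(\rho)$ exponential in $1/\rho$, and whether the rate $\sqrt{r(L+d)/n}$ is uniformly attainable in polynomial time remains open. The classifier is not linear, and we make no claim about its practical efficiency.

Gaussianity is used in the dimension reduction and in Lemma \ref{lem:margin}. The rest of the proof of Theorem \ref{th:tests} holds for any design. Knowledge of $V$ can be replaced by polynomially many unlabeled observations, which suffice to make the whitened sample close in total variation to a standard Gaussian one.

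\appendix
\section{Proofs of the upper bounds}
Below, $C$ and $c$ denote positive absolute constants that may change from line to line. As a subscript, a superscript or a state of a Markov chain, $c$ denotes a class.

\subsection{Preliminaries}
We use the following standard facts.
\begin{enumerate}
\item[(F1)] Affine images of log-concave laws are log-concave. A log-concave vector $Z$ satisfies $P(|Z|>s(\E|Z|^2)^{1/2})\le e^{1-s}$, and a log-concave density on $\R$ with unit variance is bounded by one \citep{lovasz2007}. Hence the $L_1$, $L_2$ and $L_4$ norms of $|Z|$ are comparable, and on the line $P(|Z|\ge(\E Z^2)^{1/2}/32)\ge3/4$.
\item[(F2)] A law with density $e^{-W}$, $\nabla^2W\succeq I$, is the image of $\gamma$ under a Lipschitz map whose Jacobian is symmetric and lies between $0$ and $I$ \citep{caffarelli2000}. In particular, its covariance is at most $I$. This applies to each $\mu_l$, since $\ln p_l$ is concave.
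\item[(F3)] A law $\mu$ with mean $\bar m$ and covariance $\Sigma$ satisfies $KL(\mu,\gamma)\ge\frac12|\bar m|^2+\frac12\tr(\Sigma-I-\ln\Sigma)$. Also, $KL(\mu_l,\gamma)\le\ln(1/\pi_l)$.
\item[(F4)] Let $Q$ be a positive semidefinite quadratic form with maximum $Q^*$ on $[-1,1]^L$. Any random vector with $\max_l\E\chi_l^2\le1$ satisfies $\E Q(\chi)\le\frac\pi2Q^*$. A sign vector with $Q(\chi)\ge Q^*/2$ can be found in randomized polynomial time \citep{nesterov1998}.
\item[(F5)] Let $Z\in\R^N$ satisfy $\E ZZ^T\preceq I$ and $P(|Z|>sb)\le Ce^{-s}$ for all $s$, where $b\ge1$. For $\Delta,\delta\le1/2$, the sample second moment matrix of $C(b/\Delta)^2\ln^3(Nb/(\Delta\delta))$ copies is within $\Delta$ of $\E ZZ^T$ in spectral norm with probability $1-\delta$. This follows from truncation and the matrix Bernstein inequality \citep{tropp2012}.
\end{enumerate}

By Chernoff's bound, (F1) and (F5), a batch of size $(m+1)L/\kappa$ times logarithmic factors ensures that $\pi_l\le2\kappa/L$ for all light classes, and that for all heavy classes
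\begin{equation}\label{eq:moments}
\tfrac12\wh\pi_l\le\pi_l\le2\wh\pi_l,\qquad
\tfrac12I\preceq\E(z_lz_l^T\mid Y=l)\preceq2I,\qquad
\tfrac12\wh\Sigma_l\preceq\Cov(t\mid Y=l)\preceq2\wh\Sigma_l .
\end{equation}

Put $f_l(x)=\ln(1/p_l(x))\ge0$, so that $\theta_l-\theta_c=f_c-f_l$. The next lemma says that a typical observation is not too close to any boundary of its class, relative to the spread of the class.

\begin{lemma}\label{lem:margin}
Let $0<\delta\le1/2$ and $\Lambda=(C\ln L/\delta)^2$. In any model (\ref{eq:model}), with probability at least $1-\delta$,
\begin{equation}\label{eq:margin}
f_Y(X)\le\Lambda\qquad\text{and}\qquad\|\theta_Y-\theta_c\|_Y\le\Lambda(1+f_c(X))\quad\text{for all }c=1,\ldots,L .
\end{equation}
\end{lemma}

\subsection{Proof of Theorem \ref{th:tests}}
We run a Markov chain on the classes that moves from a predicted label to a true one. Its distribution can spread out by a factor of at most $L$ in total, so at one of any $J$ steps it spreads only a little. Such a step yields a test, provided that its error is at least as large as all earlier ones. The idea is related to ball growing in graphs \citep{awerbuch1985}.

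\medskip\noindent\emph{Step 1: the chain.} Call $e=(x,k,l)$ an edge with tail $k$ and head $l$, and define
$$
\nu(dx,k,l)=K^{-1}q_k(x)w_k(x)w_l(x)p_l(x)\,\gamma(dx),\qquad
G(e)=\ln\frac{p_l(x)q_k(x)}{p_k(x)q_l(x)} .
$$
Then $U(\chi,a)=K\int(\chi_ka_l-\chi_la_k)\,d\nu$. The edges with head $l$ have mass at most $\pi_l$. By (\ref{eq:dom}) with $a=1$, the edges with tail $k$ have mass at most $\pi_k$.

Draw $v_0=c$ from $\pi$. Given $v_{j-1}=k$, draw an edge $e_j$ with tail $k$ from the subprobability measure $\nu/\pi_k$, and let $v_j$ be its head. With the remaining probability the chain is killed. All events and expectations involving step $j$ are restricted to survival up to that step. By induction, $P(v_j=l)\le\pi_l$ and the law of $e_j$ is dominated by $\nu$.

At each $x$ we have
$$
\sum_{k,l}p_lq_k(1-e^{-G})_+=\frac12\sum_{k,l}|p_lq_k-p_kq_l|\ge\frac12\sum_l|p_l-q_l|.
$$
The expectation of the left side is thus at least $\eps/2$. Edges with $G<\eps/4$ contribute at most $\eps/4$ to it, and by (\ref{eq:loss}) the weights remove at most $\eps/8$. Therefore
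\begin{equation}\label{eq:first}
P(G(e_1)\ge\eps/4)\ge\alpha_1:=\eps/(8K).
\end{equation}

\medskip\noindent\emph{Step 2: a larger family of tests.} Let $(\chi,a,s,s')$ be random, with $s,s'\in\R^L$, $\max_l\E\chi_l^2\le1$ and $\E|a|_\pi^2\le1$. We claim that
\begin{equation}\label{eq:compare}
\E\int\Big(I\{s_l\le s'_k\}\chi_ka_l-I\{s_k\le s'_l\}\chi_la_k\Big)d\nu\le C\|U\|\ln L .
\end{equation}
We use the dyadic decomposition of a triangular matrix \citep[cf.][]{kwapien1970}. Rank the $2L$ numbers $s_l,s'_k$, placing $s_l$ first in case of a tie, and classify the pairs $(l,k)$ by the first binary digit in which their ranks differ. This writes $I\{s_l\le s_k'\}$ as a sum of at most $C\ln L$ indicators, each of a union of rectangles with disjoint row sets and disjoint column sets.

Assign independent random signs to the rectangles. Each indicator then equals $\E\,\sigma_l\sigma_k'$ with $\sigma_l,\sigma'_k\in\{0,\pm1\}$, and its contribution to (\ref{eq:compare}) is $K^{-1}\E\,U(\sigma'\chi,\sigma a)$. Apply the Cauchy--Schwarz inequality and then (F4) to $Q(\chi)=\max_{|a|_\pi\le1}U(\chi,a)^2$. This bounds the contribution by $\sqrt{\pi/2}\,\|U\|$ and proves (\ref{eq:compare}).

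\medskip\noindent\emph{Step 3: records.} Call step $j$ a \emph{record} if $G(e_j)\ge G(e_i)$ for all $i\le j$. Define $\alpha_{i+1}=\alpha_i^3/128$. We may assume that the right side of (\ref{eq:compare}) is at most $\alpha_J^3/64$, since otherwise the theorem holds.

We show that for each $i\le J$ there exist $N\le2i-1$, a fixed set of $i$ steps ending with $N$, and an event $\mathcal A$ determined by $e_1,\ldots,e_N$, such that $P(\mathcal A)\ge\alpha_i$, and on $\mathcal A$ these steps are records and $G(e_1)\ge\eps/4$. The case $i=1$ is (\ref{eq:first}).

Given such an event, let $F\le\nu$ be the law of $e_N$ restricted to $\mathcal A$, and put
$$
\Phi(l,k)=\frac{(F\otimes F)\{(e,e'):\ e\text{ has head }l,\ e'\text{ has tail }k,\ G(e)\le G(e')\}}{\pi_l\pi_k}.
$$
For any edge $e=(x,k,l)$ we have $\Phi(l,k)\ge\phi_1(e)\phi_2(e)$, where
$$
\phi_1(e)=F\{\text{head }l,\ G\le G(e)\}/\pi_l,\qquad
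\phi_2(e)=F\{\text{tail }k,\ G\ge G(e)\}/\pi_k .
$$
By the usual property of distribution functions, $F\{\phi_1\le y\}\le\sum_l\pi_ly=y$, and the same holds for $\phi_2$. Taking $y=\alpha_i/4$ gives $\int\Phi(l,k)\,d\nu\ge\int\phi_1\phi_2\,dF\ge\alpha_i^3/32$.

We can write $\Phi(l,k)=\E\,I\{s_l\le s_k'\}\chi_ka_l$. Here $a_l=F\{\text{head }l\}/\pi_l$ and $\chi_k=F\{\text{tail }k\}/\pi_k$ are constants in $[0,1]$, and $s_l,s_k'$ are independent, with the laws of $G$ under $F$ given the head and the tail respectively. Hence (\ref{eq:compare}) allows us to exchange the arguments of $\Phi$, and $\int\Phi(k,l)\,d\nu\ge\alpha_i^3/64$. By the Markov property and $F\le\nu$,
$$
P\big(\mathcal A,\ G(e_{N+2})\ge G(e_N)\big)\ge\int\Phi(k,l)\,d\nu\ge\alpha_i^3/64 .
$$
On this event step $N+1$ or step $N+2$ is a record. So for one of the two steps, the event that $\mathcal A$ holds and that step is a record has probability at least $\alpha_{i+1}$. This completes the induction. From now on $i=J$.

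\medskip\noindent\emph{Step 4: distance from the starting class.} Put $D_c(l)=H+\|\theta_l-\theta_c\|_l$, and take $\Lambda$ from Lemma \ref{lem:margin} with $\delta=\alpha_J/(8J)$. Call a step $e_j=(x,k,l)$ \emph{good} if (\ref{eq:margin}) holds at $(x,l)$ and $|(\theta_k-\theta_c)(x)|\le\Lambda\|\theta_k-\theta_c\|_k$.

The first condition fails with probability at most $\delta$, because the $(x,l)$-marginal of $\nu$ is dominated by the law of $(X,Y)$. Given the past, the second fails with probability at most $\Lambda^{-2}\le\delta$, by (\ref{eq:dom}) and Markov's inequality. Hence the event $\mathcal A'$ that $\mathcal A$ holds and all $N$ steps are good has probability at least $\alpha:=\alpha_J/2$.

For every edge, $f_k(x)\le G(e)+f_l(x)+H$. At a good step this gives
$$
f_c(x)=f_k(x)+(\theta_k-\theta_c)(x)\le G(e)+\Lambda+H+\Lambda D_c(k),
$$
and then $D_c(l)\le6\Lambda^2\max\{G(e),D_c(k)\}$ by (\ref{eq:margin}). Since $D_c(c)=H$, at each record $j$ we have on $\mathcal A'$
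\begin{equation}\label{eq:record}
G(e_j)\ge\eps/4,\qquad
\max\{D_c(v_{j-1}),D_c(v_j)\}\le(6\Lambda^2)^{2J}\,\frac{4H}{\eps}\,G(e_j).
\end{equation}

\medskip\noindent\emph{Step 5: a record at which the chain spreads little.} Put
$$
h_j^c(l)=P(v_j=l\mid v_0=c)/\pi_l,\qquad R_j=h_j^c(v_j)/h_{j-1}^c(v_{j-1}).
$$
The joint law of $(c,e_j)$ is $\pi_ch_{j-1}^c(k)\,\nu(de)$. Consequently $\E R_j\le\sum_{c,l}\pi_c\pi_lh_j^c(l)\le1$. Moreover, $\E[1/h_N^c(v_N)]\le1$ and $\E[1/\pi_c]=L$. Since $h_0^c(c)=1/\pi_c$,
$$
R_1\cdots R_N\cdot\frac1{h_N^c(v_N)}\cdot\frac1{\pi_c}=1\quad\text{on }\mathcal A'.
$$
Split $R_j$ into two factors $\sqrt{R_j}$ at each of the $J$ chosen records, and apply H\"older's inequality to the resulting $N+J+2\le4J$ factors. We get $\alpha^{4J}\le L\prod_j(\E[\sqrt{R_j};\mathcal A'])^2$, where the product is over these records. So one of them satisfies
\begin{equation}\label{eq:spread}
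\E\big[\sqrt{R_j};\mathcal A'\big]\ge\alpha^2L^{-1/(2J)} .
\end{equation}

\medskip\noindent\emph{Step 6: the test.} For this $j$ and a random $c\sim\pi$ define
$$
\chi_l=\Big(\frac{h_{j-1}^c(l)+h_j^c(l)}2\Big)^{1/2},\qquad
a_l=\chi_l\,\frac{\theta_l-\theta_c-\ln q_l}{D_c(l)},\qquad
\Omega_{lk}=\frac{\chi_l\chi_k}{\max\{D_c(l),D_c(k)\}} .
$$
Then $\E\chi_l^2\le1$, $\E|a|_\pi^2\le1$ and
$$
\Omega_{lk}G=\min\Big\{1,\frac{D_c(l)}{D_c(k)}\Big\}\chi_ka_l-\min\Big\{1,\frac{D_c(k)}{D_c(l)}\Big\}\chi_la_k .
$$
Apply (\ref{eq:compare}) with $s_l=-D_c(l)$ and $s_k'=-\xi D_c(k)$, where $\xi$ is uniform on $[0,1]$. This gives $\E\int\Omega G\,d\nu\le C\|U\|\ln L$.

Reversing an edge preserves $\Omega$, changes the sign of $G$, and multiplies the density of $\nu$ by $e^{-G}$. Thus $\int\Omega G\,d\nu=\int\Omega G_+(1-e^{-G_+})\,d\nu$, and the last integrand is nonnegative. Using $\chi_k\chi_l\ge\frac12(h_{j-1}^c(k)h_j^c(l))^{1/2}$, the joint law of $(c,e_j)$, and then (\ref{eq:record}) and (\ref{eq:spread}), we obtain
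$$
\E\int\Omega G\,d\nu\ge\frac12\,\E\left[\sqrt{R_j}\,\frac{G(e_j)(1-e^{-G(e_j)})}{\max\{D_c(v_{j-1}),D_c(v_j)\}};\ \mathcal A'\right]
\ge\frac{\eps^2\alpha^2L^{-1/(2J)}}{64H(6\Lambda^2)^{2J}} .
$$
Both $1/\alpha$ and $\Lambda$ are bounded by powers of $KH\ln L/\eps$ that depend only on $J$. The theorem follows.

\subsection{Proof of Proposition \ref{prop:reduction}}
Consider a round in which the estimates (\ref{eq:moments}) hold. Each row of $A_l$ accounts for an eigenvalue of $\Cov(t\mid Y=l)$ below $1/2$. By (F3), $A_l$ has at most $C\ln(1/\pi_l)\le C\ln(L/\lambda)$ rows. Also $\E\Psi\Psi^T\preceq4I$. Applying (F5) to $(u,\Psi)$, we get
$$
\|\wh M-M\|_2\le\lambda/\sqrt r
$$
from $r(L+d)\lambda^{-C}$ observations. Since $m\le Cr\lambda^{-2}\ln L$, a total sample of this form ensures that all these estimates hold in all rounds with probability at least $1-\lambda$.Directions orthogonal to $T$ and to the columns of $B$ are independent of $(t,Y)$, so $rank(M)\le r$. Let $\Pi$ be the projection on the added directions. Then $\|(I-\Pi)M\|_2\le2\lambda/\sqrt r$, and hence $\|(I-\Pi)M\|_F\le2\lambda$. If $\|M\|_F>3\lambda$, then by (F3) the round increases $\mathcal I(Y;t)$ by
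$$
\mathcal I(Y;\Pi u\mid t)\ge\tfrac12\E\big|\E(\Pi u\mid t,Y)\big|^2\ge\tfrac18\|\Pi M\|_F^2\ge\lambda^2/8 .
$$
Since $\mathcal I(Y;t)\le\ln L$, some round has $\|M\|_F\le3\lambda$. The quantity $\mathcal I(Y;X\mid t)$ can only decrease as $T$ grows, so the following lemma completes the proof.

\begin{lemma}\label{lem:stop}
If (\ref{eq:moments}) holds, light classes have $\pi_l\le2\lambda^2/L$, and $\|M\|_F\le3\lambda$, then (\ref{eq:info}) holds.
\end{lemma}

\subsection{Proof of Theorem \ref{th:main}}
The risk of a fixed algorithm is continuous in $p$, so it suffices to consider models (\ref{eq:model}). Dividing $\eps$ by a constant depending on $\rho$ only changes $C(\rho)$. We may therefore assume that $\omega$ is large and prove the bound $4\eps$. For an integer $J=J(\rho)$ chosen below, put
\begin{equation}\label{eq:Delta}
\Delta=L^{-1/(2J)}\,\omega^{-5C_J-10}.
\end{equation}
We work on the event that all estimates have the required accuracy.

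\medskip\noindent\emph{The reduced model.} Let $\bar p(t)=\E(p(X)\mid t)$. Proposition \ref{prop:reduction} with $\lambda=\Delta^{100}$ and Pinsker's inequality give $\|p-\bar p\|_1\le\Delta^3$. By Fubini's theorem there is $u_0$ such that $p^\circ(t)=p(t,u_0)$ satisfies $\|p^\circ-\bar p\|_1\le\Delta^3$. The data $(t,Y)$ follow $\bar p$, while $p^\circ$ has the form (\ref{eq:model}).

\medskip\noindent\emph{Termination.} By (\ref{eq:moments}), one filtering operation decreases $\E q_lw_l$ by at least $\wh\pi_l/(m+1)$ and decreases $\E\bar p_lw_l$ by at most $4\wh\pi_l/(K(m+1))$. So Step 1 ends after at most $(m+1)KL$ operations, which together remove $\bar p$-mass at most $4/K$. The light classes and the initial truncation remove at most $2/K$ each. Thus
\begin{equation}\label{eq:filter}
\textstyle\sum_l\E\,\bar p_l(1-w_l)\le\eps/100,\qquad\E\,q_lw_lz_lz_l^T\preceq3K\wh\pi_lI .
\end{equation}

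An update is made only with a test whose advantage is at least $3\tau$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, the update (\ref{eq:update}) increases $\E\ln q_Y(t)$ by at least $\tau^2$. This quantity starts at $-\ln L$ and is nonpositive, so there are at most $\tau^{-2}\ln L$ updates. Throughout, $q_l\ge\tau^2/(2L)\ge e^{-H}$.

\medskip\noindent\emph{The search for a test.} Let $\psi_l=(z_l,\ln q_l/H)$. Consider the vector with blocks
$$
I\{Y=l\}\,w_l\psi_l/\sqrt{\wh\pi_l}\qquad\text{and}\qquad I\{\wh Y=l\}\,w_l\psi_l/\sqrt{\wh\pi_l}
$$
for the heavy classes $l$. Its squared length is at most $CK^2(m+1)L$. By (\ref{eq:moments}) and (\ref{eq:filter}), its second moment matrix is at most $CKI$.

Now $U$ is a bilinear form in $(\sqrt{\wh\pi_l}\chi_l)$ and $(\sqrt{\wh\pi_l}\mathbf a_l)$ whose matrix is a difference of two submatrices of this second moment matrix. By (F5), $(m+1)L\Delta^{-C}$ observations estimate $U$ to within $\Delta/2$, uniformly on (\ref{eq:family}). If the maximum of $U$ on (\ref{eq:family}) is at least $4\Delta$, Step 2 therefore finds a test with advantage at least $\Delta$.

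This test satisfies $\E g_{Y\wh Y}^2\le CK$, so truncation at $C_*K/\Delta$ costs at most $\Delta/2$. The second candidate then has advantage at least $\Delta^2/(2C_*K)>5\tau$, and the algorithm does not stop. Hence, when it stops,
\begin{equation}\label{eq:stop}
U<4\Delta\ \text{ on (\ref{eq:family})},\qquad\textstyle\sum_l\E\,q_l(1-w_l)\le\eps/100+5\tau .
\end{equation}
The second inequality holds because the first candidate has advantage $\sum_l\E(q_l-\bar p_l)(1-w_l)$.

\medskip\noindent\emph{Accuracy.} Call a class \emph{regular} if it is heavy and $\E|\bar p_l-p^\circ_l|\le\pi_l/4$. The remaining heavy classes have total probability at most $4\Delta^3$. For a regular class, the conditional laws of $t$ under $\bar p$ and under $p^\circ$ are log-concave and within total variation $1/4$. By (F1), their $L_2$ norms on affine functions agree up to absolute constants.

For the analysis, replace $w_l$ by zero for every class that is not regular. By (\ref{eq:filter}), this removes $q$-mass at most $CK\Delta^3$. In view of (\ref{eq:moments}), (\ref{eq:filter}) and (\ref{eq:stop}), the model $p^\circ$ then satisfies (\ref{eq:loss}), and it satisfies (\ref{eq:dom}) with $CK$ in place of $K$.

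Suppose that $\|p^\circ-q\|_1\ge\eps$. Theorem \ref{th:tests} gives a test $g$ with advantage at least $\omega^{10}\Delta$ under $p^\circ$, in which we may take $\chi_l=a_l=0$ for all classes that are not regular. The pair $(\chi,a/C)$ satisfies (\ref{eq:family}). By the Cauchy--Schwarz inequality, replacing $p^\circ$ by $\bar p$ changes the advantage by at most
$$
\|\bar p-p^\circ\|_1^{1/2}\Big(\E\sum_{l,k}(\bar p_l+p_l^\circ)q_kg_{lk}^2\Big)^{1/2}\le C\sqrt{K\Delta^3}\le\Delta .
$$
This contradicts (\ref{eq:stop}). Therefore $\|\wh p-p\|_1\le\eps+2\Delta^3\le2\eps$.

\medskip\noindent\emph{Sample size and running time.} We have $m\le r\Delta^{-C}$, and both stages have at most $\Delta^{-C}$ rounds. So for an absolute constant $C_0$, a sample of size $r(L+d)\Delta^{-C_0}$ makes the total failure probability at most $\eps$, and then $\E\|\wh p-p\|_1\le4\eps$. Choosing $J=\lceil C_0/(2\rho)\rceil$ gives (\ref{eq:n}).

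All loops can be stopped at the bounds above. Each round requires polynomially many simulated points, eigendecompositions and filtering operations, and one application of (F4). Finally, $\wh p(t)$ is evaluated by running through the stored updates at the single point $t$. The total time is polynomial.

\section{Proofs of lemmas}

\subsection{Proof of Lemma \ref{lem:margin}}
Let $m_l$ and $\Sigma_l\preceq I$ be the mean and covariance of $\mu_l$, and let $S_l=\Sigma_l^{1/2}$. Put $\xi_{lc}=\theta_l-\theta_c$, and let $s_{lc}=|S_l(\beta_l-\beta_c)|$ be its standard deviation under $\mu_l$. We first show that
\begin{equation}\label{eq:surface}
\textstyle\sum_l\E|S_l\nabla p_l(X)|\le C\ln L .
\end{equation}

Since $\xi_{lc}\ge-f_l$, (F1) gives $s_{lc}\le C\int|\xi_{lc}|\,d\mu_l\le C\big(\xi_{lc}(m_l)+2\int f_l\,d\mu_l\big)$. Also $\sum_l\pi_l\int f_l\,d\mu_l\le\ln L$. As $\nabla p_l=\sum_cp_lp_c(\beta_l-\beta_c)$, the left side of (\ref{eq:surface}) is at most
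$$
\sum_{l,c}s_{lc}\,\E p_lp_c\le C\sum_{l,c}\xi_{lc}(m_l)\,\E p_lp_c+C\ln L .
$$
Gaussian integration by parts yields
$$
\sum_c\E\,p_lp_c\big(\xi_{lc}(m_l)-\xi_{lc}(X)\big)=\E\,(m_l-X)^T\nabla p_l=\pi_l\tr(I-\Sigma_l).
$$
On summing over $l$, the terms with $\xi_{lc}(X)$ cancel by antisymmetry. The right side sums to $\sum_l\pi_l|m_l|^2$, which is at most $2\ln L$ by (F3). This proves (\ref{eq:surface}).

Next we use a class-dependent form of the Gaussian rotation argument \citep{pisier1986}. Let $Z\sim\gamma$ be independent of $X$, and put $X_y^l=\cos(yS_l)X+\sin(yS_l)Z$. This vector is standard Gaussian, and its derivative in $y$ is $S_l$ times a standard Gaussian vector independent of it. Hence for $0<h\le1$,
\begin{equation}\label{eq:rotation}
\textstyle\sum_l\E|p_l(X_h^l)-p_l(X)|\le Ch\ln L .
\end{equation}

The difference $\xi_{lc}(X_h^l)-\xi_{lc}(X)$ is the sum of a linear function of $X$, with standard deviation at most $h^2s_{lc}/2$, and a linear function of $Z$, with standard deviation at least $hs_{lc}/2$. For $X$ outside a set $\mathcal N$ of probability at most $L^2e^{-1/(2h^2)}$, the first term is at most $hs_{lc}/2$ for all $l,c$. The second is at most $-hs_{lc}$ with probability at least $0.02$.

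Suppose that $x\notin\mathcal N$ and $hs_{lc}\ge2(1+f_c(x))$ for some $c$. Then, given $X=x$, with probability at least $0.02$,
$$
p_l(X_h^l)\le e^{\xi_{lc}(X_h^l)}\le p_l(x)\,e^{f_c(x)-hs_{lc}/2}\le p_l(x)/e .
$$
Comparing with (\ref{eq:rotation}), we get
$$
P\big(hs_{Yc}\ge2(1+f_c(X))\text{ for some }c\big)\le Ch\ln L+L^2e^{-1/(2h^2)} .
$$
This is at most $\delta/2$ for $h=\delta/(C\ln L)$.

Finally, let $b=\ln(12L/\delta)$. Then $P(f_Y(X)>b)\le Le^{-b}\le\delta/4$. By (F1), with probability at least $1-\delta/4$ we also have $|\xi_{Yc}(X)-\xi_{Yc}(m_Y)|\le bs_{Yc}$ for all $c$. Outside the three exceptional events,
$$
\|\xi_{Yc}\|_Y\le s_{Yc}+|\xi_{Yc}(m_Y)|\le(1+b)s_{Yc}+f_c(X)+b\le\Lambda(1+f_c(X)).
$$

\subsection{Proof of Lemma \ref{lem:stop}}
We need a quantitative form of the Gaussian splitting argument of \citet{dephilippis2017}.

\begin{lemma}\label{lem:split}
Let $(t,u)$ have a law as in (F2). It can be coupled with $(\wt t,\wt u)$, where $\wt t$ has the law of $t$ and $\wt u\sim\gamma$ is independent of $\wt t$, so that
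$$
\E|(t,u)-(\wt t,\wt u)|^2\le3\tr(I-\Cov u)+|\E u|^2 .
$$
\end{lemma}

\begin{proof}
Write $(t,u)=S(Z_1,Z_2)$, where $S=(S_1,S_2)$ is the map from (F2). Let $\mathbf e_j$ be a coordinate vector in the $u$-block. By the Gaussian Poincar\'e inequality and $0\preceq\nabla S\preceq I$, we have $Var(u_j)\le\E|\nabla S\,\mathbf e_j|^2\le\E(\nabla S)_{jj}$. Therefore
$$
\E|(I-\nabla S)\mathbf e_j|^2\le\E(I-\nabla S)_{jj}\le1-Var(u_j).
$$
Since $\nabla S$ is symmetric, both the $u$-rows and the $u$-columns of $I-\nabla S$ have expected squared Frobenius norm at most $D=\tr(I-\Cov u)$.

Let $Z_2'$ be an independent copy of $Z_2$ and put $(\wt t,\wt u)=(S_1(Z_1,Z_2'),Z_2)$. The Poincar\'e inequality gives $\E|u-\wt u|^2\le D+|\E u|^2$ and $\E|t-\wt t|^2\le2D$.
\end{proof}

Write $\E_l$ for expectation given $Y=l$, and put $b=\ln(L/\lambda)$. Lemma \ref{lem:split} gives closeness in Euclidean distance, which is not sufficient in the narrow directions of a class. We strengthen it by conditioning on a very noisy observation of these directions, in the spirit of stochastic localization \citep{eldan2013}.

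\medskip\noindent\emph{A coupling.} Set $A_l=0$ for light classes. Within class $l$ let $\xi=A_l(t-\E_lt)$ and $y=\sqrt\lambda\,\xi+Z$, with an independent $Z\sim\gamma$. Given $y$, the negative log-density of $(t,u)$ has Hessian at least $(I+\lambda A_l^TA_l)\oplus I$. Rescale $t$, apply Lemma \ref{lem:split}, and average over $y$. This couples $X\sim\mu_l$ with $\wt X=(\wt t,\wt u)$, where $\wt t$ has the law of $t$ in class $l$ and $\wt u\sim\gamma$ is independent of $\wt t$, so that
\begin{equation}\label{eq:couple}
\E_l\big(|X-\wt X|^2+\lambda|A_l(t-\wt t)|^2\big)\le3D_l,\qquad
D_l=\dim u-\E_l|u|^2+2\E_l|\E_l(u\mid y)|^2 .
\end{equation}
In particular $D_l\ge0$. The first two terms of $D_l$ cancel on averaging over the classes, so $\sum_l\pi_lD_l=2\sum_l\pi_l\E_l|\E_l(u\mid y)|^2$. We claim that
\begin{equation}\label{eq:sumD}
\textstyle\sum_l\pi_lD_l\le C\lambda^2b^2 .
\end{equation}

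By (F3), the light classes contribute at most $4\sum\pi_l\ln(1/\pi_l)\le C\lambda^2b$. For a heavy class write $u=u^{lin}+v$, where $u^{lin}$ is the linear regression of $u$ on $(1,\xi)$. By (\ref{eq:moments}), the sum of $\pi_l\E_l|u^{lin}|^2$ over the heavy classes is at most $C\|M\|_F^2\le C\lambda^2$.

It remains to treat the residual $v$. It satisfies $\E_lv=0$, $\E_lv\xi^T=0$ and $\E_lvv^T\preceq I$. Since $A_l$ has at most $Cb$ rows, $\E_l|\xi|^2\le Cb$. Let $\mathcal B=\{\lambda|\xi|^2\le1\}$. By (F1) and $\lambda\le c(\ln dL)^{-8}$,
$$
\E_l|v|^2I_{\mathcal B^c}\le Cd\,e^{-c/\sqrt{\lambda b}}\le C\lambda^2 .
$$

Put $\mathcal L(y,\xi)=\exp(\sqrt\lambda\,y^T\xi-\lambda|\xi|^2/2)$. By Jensen's inequality, the density of $y$ with respect to $\gamma$ is at least $\exp(-\lambda\E_l|\xi|^2/2)\ge1/2$. For each fixed $y$, the three properties of $v$ imply
$$
\big|\E_l\,vI_{\mathcal B}\mathcal L(y,\xi)\big|^2\le\E_l\big(I_{\mathcal B}\mathcal L(y,\xi)-1-\sqrt\lambda\,y^T\xi\big)^2 .
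$$
Using Bayes' formula and integrating with respect to $\gamma(dy)$, we get
$$
\E_l|\E_l(vI_{\mathcal B}\mid y)|^2\le2\E_l\Big[I_{\mathcal B}\big(e^{\lambda|\xi|^2}-1-\lambda|\xi|^2\big)+I_{\mathcal B^c}\big(1+\lambda|\xi|^2\big)\Big]\le4\lambda^2\E_l|\xi|^4\le C\lambda^2b^2 .
$$
This proves (\ref{eq:sumD}).

\medskip\noindent\emph{From the coupling to mutual information.} For a heavy class let $\wt\Sigma_l=\Cov(t\mid Y=l)\oplus I$ be the covariance of $\wt X$, and put $W_l^2=\E_l|\wt\Sigma_l^{-1/2}(X-\wt X)|^2$. By (\ref{eq:moments}), $\Cov(t\mid Y=l)^{-1}\preceq8(I+A_l^TA_l)$. So (\ref{eq:couple}) and (\ref{eq:sumD}) give
$$
\sum_{l\text{ heavy}}\pi_lW_l^2\le C\lambda b^2=:\delta^{12}.
$$
Take $\Lambda$ from Lemma \ref{lem:margin} for this $\delta$, and put $\zeta=2\delta^3\Lambda=C\delta\ln^2L$. We may assume that $\delta\le1/2$ and $\zeta\le1$, since otherwise (\ref{eq:info}) follows from $\mathcal I(Y;X\mid t)\le\ln L$.

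With probability at least $1-C\delta$, the class $Y$ is heavy, $W_Y\le1/2$, $|\wt\Sigma_Y^{-1/2}(X-\wt X)|\le\delta^3$, and (\ref{eq:margin}) holds. If $W_l\le1/2$, the triangle inequality in $L_2$ shows that the standard deviation of any linear function of $\wt X$ in class $l$ is at most twice that of the same function of $X$. On the above event, therefore, for all $c$,
$$
|(\beta_c-\beta_Y)^T(\wt X-X)|\le2\delta^3\|\theta_Y-\theta_c\|_Y\le\zeta(1+f_c(X)),
$$
and hence
$$
\frac{p_Y(X)}{p_Y(\wt X)}=\sum_cp_c(X)\,e^{(\beta_c-\beta_Y)^T(\wt X-X)}\le e^\zeta\sum_cp_c(X)^{1-\zeta}\le(eL)^\zeta .
$$

The conditional entropy of $Y$ given $\wt X$ equals that of $Y$ given $t$. By Gibbs' inequality it is at most
$$
-\E\ln\big((1-\delta)p_Y(\wt X)+\delta/L\big)\le\E f_Y(X)+2\delta+\zeta\ln(eL)+C\delta\ln(L/\delta).
$$
Since $\E f_Y(X)$ is the conditional entropy of $Y$ given $X$, we conclude that $\mathcal I(Y;X\mid t)\le C\delta b^3\le C\lambda^{1/12}b^4$.

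\section{Proofs of the lower bounds}

\subsection{Proof of Proposition \ref{prop:lower}}
Split the range of the first feature into $N\le L/2$ equiprobable intervals. Let $x'$ consist of the next $k\le d-1$ features, and let $v_1,\ldots,v_N$ be independent uniform unit vectors in $\R^k$. On the $j$-th interval let the label be $2j$ or $2j-1$ according to the sign of $v_j^Tx'$. This model is a limit of models (\ref{eq:model}) of rank at most $1+\min(N,k)$. Indeed, multiply ordered scores as in Section \ref{sec:example} by $R^2$, add $\pm Rv_j^Tx'$, give unused classes the intercept $-R^3$, and let $R\to\infty$.

Given the features, each label carries at most one bit. So the mutual informations $\mathcal I_j$ between $v_j$ and the sample satisfy $\sum_j\mathcal I_j\le n\ln2$. For a fixed classifier, code the prediction $2j$ as $1$ and any other prediction as $-1$. On the $j$-th interval, the expected product of this code with $\operatorname{sign}(v^Tx')$ is an odd $1$-Lipschitz function of $v$ on the sphere. It is therefore sub-Gaussian with variance parameter $C/k$, and for a classifier built from the sample its mean at $v_j$ is at most $C\sqrt{\mathcal I_j/k}$ \citep{xu2017}.

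The average misclassification error is thus at least $1/2-C\sqrt{n/(Nk)}$, while the Bayes error is zero. It remains to take $(N,k)=(\lfloor L/2\rfloor,r-1)$ and $(N,k)=(r-1,d-1)$.

\subsection{Proof of Theorem \ref{th:convex}}
We show that an accurate solution must have very large coefficients, and that memorizing the sample is then cheaper.

Let $n_l$ be the class counts, and let $X_i'$ be $X_i$ with its first coordinate set to zero. The $X_i'$ are independent of the labels. By standard tail bounds, with probability tending to one, for all $i$ and $l$,
$$
|n_l-n\pi_l|\le n\pi_l/10,\qquad|X_{i1}|\le C\sqrt{\ln L},\qquad L/2\le|X_i'|^2\le2L,\qquad
\Big|\sum_{j\ne i:\,Y_j=l}X_i'^TX_j'\Big|\le L/8,
$$
and all coordinates of $\sum_{j:Y_j=l}X_j'$ are at most $\sqrt L/8$ in absolute value. The last two bounds use $n\le cL^2/\ln L$.

Let $B_0$ be the matrix with columns $(4/L)\sum_{j:Y_j=l}X_j'$, with its rows then centered. Its entries are at most $L^{-1/2}$ in absolute value. At every $X_i$, its score for the class $Y_i$ exceeds all other scores by at least $1$.

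Let $(\wh b,\wh B)$ solve (\ref{eq:pmle}), and put $\bar\beta=L^{-1}\sum_l|\wh B_{1l}|$ and $h=\bar\beta/\sqrt L$. Let $B_1$ have all entries of its first row equal to $\bar\beta$ and all other entries zero. Then $B_1$ is an average of images of $\wh B$ under the symmetries of the penalty. Every matrix with entries bounded by $\bar\beta/L$ is in turn a convex combination of images of $B_1$. Hence $Pen(hB_0)\le Pen(\wh B)$. Comparing with $(0,hB_0)$, we see that the negative log-likelihood of the solution is at most $nLe^{-h}$.

Suppose that the solution has misclassification error below $1/200$. At least $0.6L$ consecutive classes have their intervals inside $[-1,1]$, and these intervals have length at most $C/L$. Among them, discard the classes with conditional error above $0.1$ and the classes with $|\wh B_{1l}|>10\bar\beta$. There are at most $0.1L$ of each kind, so at least $0.1L$ adjacent pairs remain.

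For remaining classes $l<k$ write $\wh\theta_k-\wh\theta_l=sx_1+v^Tx'+b$, where $x'=(x_2,\ldots,x_d)$. This function is nonpositive with probability at least $0.9$ in class $l$, and nonnegative with probability at least $0.9$ in class $k$. So the two intervals contain points $y<y'$ with $sy+b\le-|v|$ and $sy'+b\ge|v|$. It follows that $s\ge0$ and $|b|\le s$, and that $|v|\le Cs/L$ if $k=l+1$.

In particular, $\wh B_{1l}$ is nondecreasing along the remaining classes, so some remaining adjacent pair has $s\le200\bar\beta/L$. For this pair,
$$
D:=\max_i|(\wh\theta_{l+1}-\wh\theta_l)(X_i)|\le Cs\sqrt{\ln L}\le Ch\sqrt{(\ln L)/L}.
$$
The likelihood equations for the intercepts read $\sum_i\wh p_l(X_i)=n_l$, whence $|\ln(n_{l+1}/n_l)|\le D$. Adjacent counts differ by a factor of at least $2$, so $D\ge\ln2$. Therefore $h-D\ge c\sqrt{L/\ln L}$ for large $L$.

On the other hand, any observation from class $l$ contributes at least $\ln(1+e^{-D})\ge e^{-D}/2$ to the negative log-likelihood. Thus $h-D\le\ln(2nL)$, which is a contradiction for large $L$.

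\end{document}
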